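# Convex Regularization Nearly Attains the Minimax Estimation Error in Gaussian Linear Inverse Problems with Symmetric Convex Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Least-squares methods minimize a data error, whereas the quantity of interest in an ill-conditioned linear model is the estimation error. We show that a suitable convex penalty removes this mismatch up to a logarithmic factor. Take any model matrix, any known noise level, and any centrally symmetric compact convex parameter set. Then there is a convex penalty for which regularized least squares attains the minimax mean-squared error in white Gaussian noise within a factor $O(\log^4(2+\Lambda))$. Here $\Lambda$ is the diameter of the set of noiseless data divided by the noise level. The factor depends neither on the dimension nor on the condition number. For compact convex sets without symmetry, the same factor is attained relative to two other benchmarks. One is the minimax error under sub-Gaussian noise that may depend on the parameter. The other is the squared worst-case Chebyshev radius of any compact convex noise bound that Gaussian noise satisfies with probability at least $3/4$. The proof establishes existence of the penalty and does not give an efficient construction.

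**Index Terms**—Bounded error estimation, Chebyshev center, convex regularization, inverse problems, minimax estimation, proximal mapping.

## I. INTRODUCTION

A basic task in signal processing is to recover a vector $x$ from data $y=Ax+w$, where the matrix $A$ is known, $w$ is noise, and $x$ is known to lie in a convex set $\mathcal C$. The most common approach is to minimize the data error $\|y-Ax\|^2$ plus a convex penalty. Tikhonov regularization, the lasso, total variation methods and constrained least squares (CLS) all have this form.

Eldar, Beck and Teboulle [1] stressed that a small data error says little about the estimation error $\|\hat x-x\|$ when $A$ is ill-conditioned. They proposed instead the Chebyshev center of the parameters consistent with a noise bound, and a tractable version of it, the relaxed Chebyshev center (RCC). In their experiments the RCC was considerably more accurate than the CLS. It is now known that the CLS can miss the minimax error by a power of the dimension even when $A=I$ [2].

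This leaves open where the fault lies. The data error may be the wrong criterion for an inverse problem. Alternatively, the criterion may be adequate, and only the usual ways of turning $\mathcal C$ into a penalty may be at fault. We therefore ask whether, for arbitrary $A$ and $\mathcal C$, *some* convex penalty gives a nearly minimax estimation error.

The results known to us restrict the set, the matrix or the loss. Linear estimates are nearly optimal on ellipsoids [3], and affine estimates are nearly optimal for a single linear functional on any convex set [4]. Juditsky and Nemirovski [5] proved that linear estimates are optimal up to a logarithmic factor for arbitrary $A$ when $\mathcal C$ is an intersection of concentric ellipsoids. Linear estimates fail on sets such as the $\ell_1$ ball. The polyhedral estimates of [6] cover further cases, but they abandon the least-squares data term. Convex penalties are rate-optimal for Besov balls and suitable smoothing operators [7]. For $A=I$, Neykov [8] determined the minimax rate on every convex set, using an estimator built from packings. In the Bayesian setting, the posterior mean of a signal in Gaussian noise is a regularized least-squares estimate, but its penalty is in general nonconvex [9]. Convex penalties can fall strictly short of the Bayes error [10].

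We answer the question affirmatively, up to the fourth power of the logarithm of the signal-to-noise ratio, for every $A$ and every centrally symmetric compact convex $\mathcal C$. The matrix may be arbitrarily ill-conditioned or rank deficient. One penalty serves all sub-Gaussian noise distributions of a given level, even when the noise depends on $x$. In this larger noise model the estimate is nearly minimax for every compact convex $\mathcal C$, symmetric or not. Its mean-squared error is also within the same factor of the squared worst-case radius of the exact Chebyshev center.

The proof does not exhibit the penalty. We show that any obstruction to its existence takes the form of a stationary Markov chain on pairs of signal and noise. We then defeat each chain by averaging along it, with a different averaging time for each singular direction of $A$. Dualizing to Markov chains and averaging with their resolvents is an idea from Ball's work on Lipschitz extension [11]. Here the chains need not be reversible, and the different averaging times leave a cross term between signal and noise. We control that term by an information inequality for convex sets.

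Section II states the main theorem, and Section III derives its consequences. Section IV develops the dual formulation, and Section V proves the information inequality. The proof is completed in Section VI. Section VII contains examples.

## II. REGULARIZED LEAST SQUARES

The Euclidean norm is written $\|\cdot\|$. The letter $g$ denotes a standard Gaussian vector independent of everything introduced before it. The letter $c$ denotes an absolute constant whose value may change between occurrences.

Let $A$ be a real $n\times m$ matrix, let $\mathcal C\subset\mathbb R^m$ be nonempty, compact and convex, and let

$$y=Ax+w,\qquad x\in\mathcal C. \tag{1}$$

A *convex penalty* is a closed proper convex function $\varphi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$. The associated estimate is

$$\hat x_\varphi(y)=\arg\min_x\left\{\tfrac12\|y-Ax\|^2+\varphi(x)\right\}. \tag{2}$$

The CLS is obtained when $\varphi$ is zero on $\mathcal C$ and $+\infty$ elsewhere.

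A random vector $w$ is *$s$-sub-Gaussian* if

$$\mathbb E\exp(h^Tw)\le \exp(s^2\|h\|^2/2)\quad\text{for all } h. \tag{3}$$

Fix $\sigma>0$. A random pair $(x,w)$ is *admissible* if $x\in\mathcal C$ almost surely and $w$ is $\sigma$-sub-Gaussian. Only the marginal law of $w$ is restricted, so the noise may depend on $x$, as it may in bounded error estimation. A deterministic $x\in\mathcal C$ with $w=\sigma g$ is admissible. So is a deterministic $x\in\mathcal C$ with independent zero-mean noise components in $[-\sigma,\sigma]$.

Define

$$\Lambda=\frac1\sigma\max_{x,x'\in\mathcal C}\|A(x-x')\|,\qquad \mathcal D=\tfrac12(\mathcal C-\mathcal C), \tag{4}$$

and let

$$B^2=\sup_{\xi}\ \mathbb E\,\big\|\xi-\mathbb E[\xi\mid A\xi+\sigma g]\big\|^2, \tag{5}$$

where $\xi$ ranges over random vectors with values in $\mathcal D$. Thus $B^2$ is the largest Bayes error over $\mathcal D$ in Gaussian noise.

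**Theorem II.1:** For every $A$, every nonempty compact convex $\mathcal C$ and every $\sigma>0$, there is a convex penalty $\varphi$ such that (2) has a unique solution for every $y$, and

$$\mathbb E\|\hat x_\varphi(Ax+w)-x\|^2\le c\,\log^4(2+\Lambda)\,B^2 \tag{6}$$

for every admissible pair $(x,w)$.

The penalty depends on $A$, $\mathcal C$ and $\sigma$, but not on the data or the noise distribution. The proof occupies Sections IV–VI. We first explain why $B^2$ is the right benchmark.

## III. RELATION WITH THE MINIMAX ERROR AND THE CHEBYSHEV CENTER

Consider the two minimax errors

$$M_{\rm G}=\inf_{\hat x}\sup_{x\in\mathcal C}\mathbb E\|\hat x(Ax+\sigma g)-x\|^2,\qquad
M_{\rm S}=\inf_{\hat x}\sup_{(x,w)}\mathbb E\|\hat x(Ax+w)-x\|^2 .$$

The infima are over all measurable estimators, and the last supremum is over admissible pairs.

The bounded error approach chooses a compact convex noise set $\mathcal W$ and forms

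$$\mathcal Q(y)=\{x\in\mathcal C:\ y-Ax\in\mathcal W\}.$$

In [1], $\mathcal W$ is a ball. Let $r(\mathcal W)$ be the supremum, over all $y$ with $\mathcal Q(y)\neq\emptyset$, of the radius of the smallest ball containing $\mathcal Q(y)$. This is the error that the exact Chebyshev center guarantees before the data are seen.

**Proposition III.1:**

1. If $\mathcal C$ is centrally symmetric, then $B^2\le M_{\rm G}$.
2. For every compact convex $\mathcal C$, $B^2\le 2M_{\rm S}$.
3. For every compact convex $\mathcal C$ and every compact convex $\mathcal W$ with $\Pr(\sigma g\in\mathcal W)\ge 3/4$, $B^2\le c\,r(\mathcal W)^2$.

*Proof:* In the first case $\mathcal D$ is a translate of $\mathcal C$, and a Bayes error never exceeds the minimax error.

For the other two, fix $\xi$ in (5) and put $v=A\xi+\sigma g$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $v$. Then $g'=(v-A\xi')/\sigma$ is standard Gaussian. The vector $z=(\xi-\xi')/2$ lies in $\mathcal D$ and satisfies

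$$Az=\frac\sigma2(g'-g),\qquad \mathbb E\|z\|^2=\tfrac12\,\mathbb E\|\xi-\mathbb E[\xi\mid v]\|^2. \tag{7}$$

By convexity of the exponential, $Az$ is $\sigma$-sub-Gaussian. Write $z=(x_1-x_2)/2$ measurably, with $x_1,x_2\in\mathcal C$. Let $(x,w)$ be $(x_1,-Az)$ or $(x_2,Az)$ according to an independent fair coin. This pair is admissible, and the data do not depend on the coin. Every estimator therefore has mean-squared error at least $\mathbb E\|z\|^2$, which proves part 2.

For part 3, let $\gamma$ be the gauge of $\mathcal W_0=(\mathcal W-\mathcal W)/2$. Log-concavity of the Gaussian measure gives $\Pr(\sigma g\in\mathcal W_0)\ge3/4$. Borell's lemma [12] then gives $\Pr(\gamma(\sigma g)>t)\le 3^{-(t+1)/2}$ for $t\ge1$. Hence, by (7),

$$\mathbb E\gamma(Az)^2\le\mathbb E\gamma(\sigma g)^2\le c.$$

If $u\in\mathcal D$ and $Au\in\mathcal W_0$, write $u=(x_1-x_2)/2$ and $Au=(w_2-w_1)/2$ with $x_j\in\mathcal C$ and $w_j\in\mathcal W$. Both $x_j$ lie in $\mathcal Q(Ax_1+w_1)$, so $\|u\|\le r(\mathcal W)$. Taking $u=z/\max\{1,\gamma(Az)\}$ yields $\mathbb E\|z\|^2\le c\,r(\mathcal W)^2$. ∎

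Under the respective assumptions, $B^2$ in (6) may therefore be replaced by $M_{\rm G}$, by $M_{\rm S}$, or by $r(\mathcal W)^2$.

The estimate (2) is itself a relaxed Chebyshev center in the sense of [1, Sec. V]. Suppose that $A^TA$ is invertible, and consider

$$\max_{x,\ \Sigma\succeq0}\left\{\operatorname{Tr}\Sigma:\ \|y-Ax\|^2+\operatorname{Tr}(A^TA\Sigma)+2\varphi(x)\le\rho\right\}.$$

For a feasible $x$, the maximum over $\Sigma$ is $(\rho-\|y-Ax\|^2-2\varphi(x))/\lambda_{\min}(A^TA)$. The optimal $x$ is thus $\hat x_\varphi(y)$ whenever the problem is feasible. For the CLS this is [1, Theorem V.1].

## IV. A DUAL FORMULATION

### A. Normalization

After a translation we may assume $0\in\mathcal C$. The theorem is trivial if $\mathcal C$ is a single point, and otherwise $B>0$.

It suffices to treat matrices of full column rank. Indeed, choose $\epsilon>0$ with $\epsilon\operatorname{diam}\mathcal C\le\sigma$, and append the rows $\epsilon I$ to $A$. This does not increase $B$, and it increases $\Lambda$ by at most one. Let $\varphi$ be a penalty for the enlarged matrix. If $(x,w)$ is admissible and $\eta$ is an independent random sign, then the enlarged noise $(w,\eta\epsilon x)$ is $\sigma$-sub-Gaussian. When $\eta=-1$, the enlarged data are $(y,0)$. Hence $\varphi(x)+\epsilon^2\|x\|^2/2$ is a penalty for $A$ with at most twice the error bound.

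By rescaling and the singular value decomposition, we may now take $\sigma=1$ and $A=\operatorname{diag}(a_1,\dots,a_m)$ with all $a_i>0$. Put

$$X=Ax,\qquad Y=X+w,\qquad \mathcal K=A(\mathcal C-\mathcal C),\qquad \ell=\lceil\log_2(2+\Lambda)\rceil,\qquad L=2^\ell .$$

The set $\mathcal K$ is convex and symmetric, contains $A\mathcal C$, and lies in the ball of radius $L$. With $\psi(u)=\varphi(A^{-1}u)$, we have

$$A\hat x_\varphi(y)=\operatorname{prox}_\psi(y):=\arg\min_u\{\tfrac12\|y-u\|^2+\psi(u)\}.$$

Let $\theta_i$ be the largest integer power of two not exceeding $\min\{a_i^2B^2,L^2\}$, and let $\Theta=\operatorname{diag}(\theta_i)$. For square-integrable random vectors, write $\langle U,V\rangle=\mathbb E\,U^TV$ and

$$\|U\|_2^2=\langle U,U\rangle,\qquad \|U\|_-^2=\langle U,\Theta^{-1}U\rangle,\qquad \|U\|_+^2=\langle U,\Theta U\rangle .$$

Then $|\langle U,V\rangle|\le\|U\|_-\|V\|_+$, and

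$$\mathbb E\|\hat x_\varphi-x\|^2\le B^2\,\|\operatorname{prox}_\psi(Y)-X\|_-^2. \tag{8}$$

**Lemma IV.1:** For every random vector $Z$ with values in $\mathcal K$ and every $0<t\le1$,

$$\|Z-\mathbb E[Z\mid tZ+g]\|_-\le \sqrt{10}/t\le 4/t. \tag{9}$$

For every $z\in\mathcal K$,

$$z^T\Theta^{-1}z\le81\max\{1,\|z\|^2\}. \tag{10}$$

*Proof:* Write $tZ=2A\xi$ with $\xi\in\mathcal D$, and let $H=t(Z-\mathbb E[Z\mid tZ+g])$. The observation $2A\xi+g$ is at least as informative as $A\xi+g$, so $\mathbb E\|A^{-1}H\|^2\le4B^2$. Also $\mathbb E\|H\|^2\le L^2$. Since $1/\theta_i\le 2/(a_i^2B^2)+2/L^2$, we get $\|H\|_-^2\le10$.

For (10), take $Z=\pm z$ with a random sign and $t=1/\max\{1,\|z\|\}$. Any rule misjudges the sign with probability at least $\Pr(g_1>1)>0.15$. Hence $0.15\,z^T\Theta^{-1}z\le10/t^2$. ∎

### B. Reduction to Markov Chains

Let $\mu$ be the law of $\omega=(X,w)$ for an admissible pair. A coupling $(\omega,\omega')$ with both marginals $\mu$ defines an operator on $L^2(\mu)$ by

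$$Pf(\omega)=\mathbb E[f(\omega')\mid\omega].$$

It acts on vector-valued functions coordinatewise, and its adjoint $P^*$ comes from the reversed coupling. A *generator* is an operator $N=\kappa(I-P)$ with $\kappa\ge0$. Generators form a convex cone and satisfy $\langle f,Nf\rangle\ge0$. For $T\in L^2(\mu;\mathbb R^m)$, define the strongly convex quadratic function

$$F_N(T)=\tfrac12\|T-X\|_-^2-\langle T,N(Y-T)\rangle. \tag{11}$$

**Proposition IV.2:** Suppose that $M>0$ and that $\inf_TF_N(T)<M$ for every admissible $\mu$ and every generator $N$. Then there is a closed proper convex $\psi$ such that

$$\|\operatorname{prox}_\psi(Y)-X\|_-^2\le3M$$

for every admissible $\mu$.

The proof uses three standard facts.

- **(F1)** Proximal maps of closed proper convex functions are exactly the $1$-Lipschitz gradients of differentiable convex functions [13]. They therefore form a convex set that is closed under locally uniform convergence.
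- **(F2)** If a square-integrable pair $(T,V)$ maximizes $\mathbb E\,T^TV$ among all pairs with the same marginals, then $V\in\partial\psi(T)$ almost surely for some closed proper convex $\psi$. This is the Knott–Smith criterion [14, Theorem 2.12].
- **(F3)** Let $\mathcal F$ be a convex family of real-valued, convex, lower semicontinuous functions on a convex set, and suppose that one of them has compact sublevel sets. If each has infimum less than $M$, then at some point all of them are at most $M$.

To verify (F3), suppose that finitely many of the functions are nowhere simultaneously below $M$. By separation, a convex combination of them is everywhere at least $M$, which is excluded. The sublevel sets at $M$ thus have the finite intersection property, and compactness completes the argument.

*Proof of Proposition IV.2:* Fix $\mu$. Apply (F3) to the functions $F_N$ in the weak topology, in which $F_0$ has compact sublevel sets. We obtain $T$ with $F_N(T)\le M$ for all $N$. The choice $N=0$ gives $\|T-X\|_-^2\le2M$. Put $V=Y-T$. Letting $\kappa\to\infty$ gives

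$$\mathbb E\,T(\omega)^TV(\omega)\ge\mathbb E\,T(\omega)^TV(\omega')$$

for every coupling $(\omega,\omega')$. Every coupling of the laws of $T$ and $V$ arises in this way, by drawing $\omega$ given the value of $T$ and $\omega'$ given the value of $V$. By (F2), $Y-T\in\partial\psi(T)$ for some $\psi$ depending on $\mu$. That is, $T=\operatorname{prox}_\psi(Y)$.

To remove the dependence on $\mu$, apply (F3) at level $3M$ on the set of proximal maps $\Phi$, with the functions $\Phi\mapsto\|\Phi(Y)-X\|_-^2$ indexed by $\mu$. This family is convex because mixtures of admissible laws are admissible. Its members are convex and finite, and they are lower semicontinuous by Fatou's lemma. The member with $X=w=0$ has compact sublevel sets, by (F1) and the Arzelà–Ascoli theorem. ∎

By (8), it remains to prove that $\inf F_N\le c\,\ell^4$ for every $\mu$ and $N$.

## V. AN INFORMATION INEQUALITY

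In this section we bound the correlation between a random element of $\mathcal K$ and a sub-Gaussian vector, with no independence assumption. Mutual information, in nats, is denoted by $I(\cdot\,;\cdot)$.

If $S$ is $s$-sub-Gaussian and $V$ is any random vector, then

$$\|\mathbb E[S\mid V]\|_2^2\le2s^2I(S;V). \tag{12}$$

This is the usual entropy argument for transportation inequalities [15]. The variational formula for relative entropy bounds $h^T\mathbb E[S\mid V=v]$ by $s^2\|h\|^2/2$ plus the divergence of the conditional law of $S$ from its law. Take $h=\mathbb E[S\mid V=v]/s^2$ and average over $v$.

We also use the identity of Guo, Shamai and Verdú [16]. For bounded $Z$,

$$I(Z;tZ+g)=\int_0^t u\,\|Z-\mathbb E[Z\mid uZ+g]\|_2^2\,du\le\tfrac12t^2\|Z\|_2^2 . \tag{13}$$

**Lemma V.1:** Let $\Pi$ be a coordinate projection, let $\Pi^\perp=I-\Pi$, and let $Z$ be a random vector with values in $\mathcal K$. Suppose that

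$$\|\Pi Z\|_+\le b,\qquad \Pi^\perp Z=S+\Delta,\qquad \|\Delta\|_2\le\delta,$$

where $S$ is $s$-sub-Gaussian and $s\ge1$.

1. If $\Pi=0$, then $\|Z\|_-\le36s\sqrt\ell+16\delta$.
2. If $U=\Pi U$ is $2$-sub-Gaussian and $\|U\|_+\le b$, then
$$|\langle Z,U\rangle|\le c\left((s\sqrt\ell+\ell)\,b+\delta\sqrt b+1\right).$$

*Proof:* We repeatedly add noise and take the posterior mean. Let $t_j=1/(4s)$ for $0\le j\le\ell$, and $t_j=2^{\ell-j}/(4s)$ for $j>\ell$. With fresh independent standard Gaussian vectors $g_j$, define

$$Z_0=Z,\qquad V_j=t_jZ_j+g_j,\qquad Z_{j+1}=\mathbb E[Z_j\mid V_j].$$

By convexity, every $Z_j$ lies in $\mathcal K$. The original variables, followed by $V_0,V_1,\dots$, form a Markov chain. By induction,

$$Z_{j+1}=\mathbb E[Z\mid V_j]=\mathbb E[Z\mid V_j,V_{j+1},\dots].$$

In particular $\|\Pi Z_j\|_+\le b$, and the increments $Z_j-Z_{j+1}$ are orthogonal in each coordinate. From (9),

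$$\|Z-Z_{\ell+1}\|_-\le16s\sqrt{\ell+1}\le23s\sqrt\ell. \tag{14}$$

Next we bound $I_j=I(Z_j;V_j)$. For $0<u\le t_j$, let $\widehat Z_u$ be the conditional mean of $Z_j$ given $\Pi^\perp V_j$ and $\Pi(uZ_j+g_j)$. These observations are at least as informative as $uZ_j+g_j$. Orthogonality and (9) give

$$\|\Pi(Z_j-\widehat Z_u)\|_2^2=\langle\Pi Z_j,Z_j-\widehat Z_u\rangle\le4b/u. \tag{15}$$

Put $\varepsilon_j=\|\Pi^\perp Z_j\|_2^2$. Apply the chain rule, and use (13) for both terms, conditionally on $\Pi^\perp V_j$ for the second:

$$I_j=I(Z_j;\Pi^\perp V_j)+I(Z_j;\Pi V_j\mid\Pi^\perp V_j)\le\tfrac12t_j^2\varepsilon_j+4bt_j. \tag{16}$$

On the other hand, $\Pi^\perp Z_{j+1}=\mathbb E[S+\Delta\mid V_j]$, and $I(S;V_j)\le I_j$ by data processing. Thus (12) and (16) give

$$\varepsilon_{j+1}\le4s^2I_j+2\delta^2\le\varepsilon_j/8+16s^2bt_j+2\delta^2 .$$

Since $\varepsilon_0\le L^2$ and $t_j\le2t_{j+1}$, induction yields $\varepsilon_j\le8^{-j}L^2+64s^2bt_j+3\delta^2$. For $j\ge\ell$ we conclude that

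$$\varepsilon_j\le1+3\delta^2+64s^2bt_j,\qquad I_j\le\tfrac12t_j^2(1+3\delta^2)+6bt_j. \tag{17}$$

For part 1, take $b=0$. By (10) and (17),

$$\|Z_{\ell+1}\|_-\le9\sqrt{2+3\delta^2}\le13+16\delta.$$

Adding (14) proves the claim.

For part 2, write

$$Z=(Z-Z_{\ell+1})+\sum_{j=\ell+1}^{3\ell}(Z_j-Z_{j+1})+Z_{3\ell+1}.$$

By (14), the first term contributes at most $23s\sqrt\ell\,b$ to $|\langle Z,U\rangle|$.

The increment $Z_j-Z_{j+1}$ is a function of $(V_{j-1},g_j)$, and $I(U;V_{j-1},g_j)\le I_{j-1}$. Use (12), then (15) with $u=t_j$, then (17) with $t_{j-1}=2t_j$:

$$\langle Z_j-Z_{j+1},U\rangle^2\le\frac{4b}{t_j}\cdot8I_{j-1}\le64bt_j(1+3\delta^2)+384b^2 .$$

The sum over $j$ therefore contributes at most $c(\ell b+\sqrt b\,(1+\del))$, where $\del=\delta$.

Finally, $I_{3\ell}\le t_{3\ell}^2L^2/2$ by (13), and $t_{3\ell}\le1/(4L^2)$. Hence $|\langle Z_{3\ell+1},U\rangle|\le L\sqrt{8I_{3\ell}}\le1$. Adding the three bounds and using $\sqrt b\le b+1$ completes the proof. ∎

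## VI. PROOF OF THE MAIN THEOREM

Fix an admissible law $\mu$ and a generator $N=\kappa(I-P)$. Throughout this section, the subscript $i$ denotes a coordinate.

### A. Resolvents

For $\tau>0$ define

$$R_\tau=(I+\tau N)^{-1},\qquad D_\tau=I-R_\tau,\qquad N_\tau=NR_\tau=D_\tau/\tau .$$

With $\beta=\kappa\tau/(1+\kappa\tau)$, we have $R_\tau=(1-\beta)\sum_{j\ge0}\beta^jP^j$. Consequently $R_\tau$ and $R_\tau^*$ are contractions on $L^2(\mu)$, and they map $A\mathcal C$-valued functions to $A\mathcal C$-valued functions. By Jensen's inequality they also preserve $s$-sub-Gaussianity. It follows that $D_\tau^*X$ takes values in $\mathcal K$, and that $D_\tau$ and $D_\tau^*$ map $s$-sub-Gaussian vectors to $2s$-sub-Gaussian vectors.

The resolvent identity reads

$$N_\theta-N_\tau=(\tau-\theta)N_\tau N_\theta,\qquad\text{so that}\qquad \frac{d}{d\tau}N_\tau=-N_\tau^2. \tag{18}$$

For $\theta\le\tau$ it gives $N_\tau=\big(\tfrac\theta\tau I+(1-\tfrac\theta\tau)R_\tau\big)N_\theta$. Hence

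$$\|N_\tau f\|_2\le\|N_\theta f\|_2,\qquad \|N_\tau^*f\|_2\le\|N_\theta^*f\|_2\qquad(\theta\le\tau). \tag{19}$$

### B. A Trial Vector

In coordinate $i$ we average the signal backward and the noise forward along the chain, both for time $\theta_i$. Define

$$p_i=D_{\theta_i}^*X_i,\qquad q_i=D_{\theta_i}w_i,\qquad e=p+q,\qquad \Gamma=\sum_i\langle X_i,N_{\theta_i}w_i\rangle .$$

Let $\Pi_\tau$ project onto the coordinates with $\theta_i\le\tau$.

**Lemma VI.1:** There is a number $\alpha\ge0$ such that

$$\inf F_N=-\Gamma-\alpha^2/4, \tag{20}$$

$$\|p\|_-\le\alpha,\qquad\|q\|_-\le\alpha,\qquad\|\Pi_\tau^\perp D_\tau^*e\|_2\le2\alpha\sqrt\tau\quad\text{for all }\tau>0. \tag{21}$$

*Proof:* Let $T=X+(q-p)/2$. Then

$$T_i=R^*_{\theta_i}X_i+e_i/2,\qquad Y_i-T_i=R_{\theta_i}w_i+e_i/2 .$$

Since $N^*R_{\theta_i}^*X_i=p_i/\theta_i$ and $NR_{\theta_i}w_i=q_i/\theta_i$, expansion gives

$$\begin{aligned}\langle T,N(Y-T)\rangle&=\Gamma-\langle p,\Theta^{-1}q\rangle+\tfrac12\|p+q\|_-^2+\tfrac14\langle e,Ne\rangle\\&=\Gamma+\tfrac12\left(\|p\|_-^2+\|q\|_-^2\right)+\tfrac14\langle e,Ne\rangle .\end{aligned}$$

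Also $\tfrac12\|T-X\|_-^2\le\tfrac14(\|p\|_-^2+\|q\|_-^2)$. Therefore

$$F_N(T)\le-\Gamma-\alpha_0^2/4,\qquad \alpha_0^2:=\|p\|_-^2+\|q\|_-^2+\langle e,Ne\rangle .$$

We may thus define $\alpha\ge\alpha_0$ by (20). This proves the first two bounds in (21), and shows that $F_N(T)-\inf F_N\le\alpha^2/4$.

For the third bound, write $F_N(T+v)=F_N(T)+\langle v,G\rangle+E(v)^2$, where

$$G=\tfrac12\Theta^{-1}(p-q)+\tfrac12(N^*-N)e,\qquad E(v)^2=\tfrac12\|v\|_-^2+\langle v,Nv\rangle .$$

Minimizing over scalar multiples of $v$ shows that $|\langle v,G\rangle|\le\alpha E(v)$. The operator $\bar N=(N+N^*)/2$ is positive semidefinite, so the Cauchy–Schwarz inequality gives

$$\langle v,N^*e\rangle=\langle v,G\rangle-\tfrac12\langle v,\Theta^{-1}(p-q)\rangle+\langle v,\bar Ne\rangle\le(\alpha+\alpha_0)E(v)\le2\alpha E(v). \tag{22}$$

Take $f=\Pi_\tau^\perp D_\tau^*e$ and $v=R_\tau f$. Then $\langle v,N^*e\rangle=\|f\|_2^2/\tau$. Since $v$ is supported on coordinates with $\theta_i>\tau$,

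$$\tau E(v)^2\le\|v\|_2^2+\tau\langle v,Nv\rangle=\langle v,f\rangle\le\|f\|_2^2 .$$

Substitution in (22) yields $\|f\|_2\le2\alpha\sqrt\tau$. ∎

### C. Bounding the Cross Term

It remains to bound $|\Gamma|$ by terms that $-\alpha^2/4$ can absorb. Put $\tau_0=2^{-20}$, $\tau_1=L^2$, and

$$Z^\tau=D_\tau^*X,\qquad U^\tau=\Pi_\tau D_\tau w .$$

Recall that $\theta_i\le\tau_1$ for all $i$. By (18), for $\theta\le\tau_1$,

$$N_\theta=N_{\tau_1}+\int_{\max\{\theta,\tau_0\}}^{\tau_1}N_\tau^2\,d\tau+\max\{\tau_0-\theta,0\}\,N_{\tau_0}N_\theta .$$

Hence $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, where

$$\Gamma_1=\langle X,N_{\tau_1}w\rangle,\qquad
\Gamma_2=\int_{\tau_0}^{\tau_1}\langle Z^\tau,U^\tau\rangle\frac{d\tau}{\tau^2},\qquad
\Gamma_3=\sum_{\theta_i<\tau_0}\Big(1-\frac{\theta_i}{\tau_0}\Big)\frac{\langle Z_i^{\tau_0},q_i\rangle}{\theta_i}. \tag{23}$$

We first check the hypotheses of Lemma V.1 for $\tau_0\le\tau\le\tau_1$. The vector $Z^\tau$ takes values in $\mathcal K$, and $U^\tau$ is $2$-sub-Gaussian. For $\theta_i\le\tau$, (19) gives $\|Z_i^\tau\|_2\le(\tau/\theta_i)\|p_i\|_2$ and $\|U_i^\tau\|_2\le(\tau/\theta_i)\|q_i\|_2$. By (21),

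$$\|\Pi_\tau Z^\tau\|_+\le\alpha\tau,\qquad\|U^\tau\|_+\le\alpha\tau. \tag{24}$$

For the other coordinates, apply $D_\tau^*$ to $X_i=R_{\theta_i}^*X_i+e_i-q_i$:

$$Z_i^\tau=\frac{\tau}{\theta_i}R_\tau^*p_i+D_\tau^*e_i-D_\tau^*q_i .$$

Over the coordinates with $\theta_i>\tau$, the first term has $L^2$ norm at most $\sqrt\tau\,\|p\|_-\le\alpha\sqrt\tau$. The second is bounded in (21). Thus

$$\Pi_\tau^\perp Z^\tau=S^\tau+\Delta^\tau,\qquad S^\tau=-\Pi_\tau^\perp D_\tau^*q,\qquad\|\Delta^\tau\|_2\le3\alpha\sqrt\tau. \tag{25}$$

The numbers $\theta_i>\tau$ take at most $J=2\ell+20$ distinct values. On the block of coordinates where $\theta_i=\theta$, the vector $S^\tau$ coincides with $-D_\tau^*D_\theta w$, which is $4$-sub-Gaussian. Hölder's inequality across the blocks shows that $S^\tau$ is $s$-sub-Gaussian with

$$s=4\sqrt J\le c\sqrt\ell .$$

*The term $\Gamma_2$:* Part 2 of Lemma V.1, with $b=\alpha\tau$ and $\delta=3\alpha\sqrt\tau$, gives

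$$|\langle Z^\tau,U^\tau\rangle|\le c(\ell\alpha\tau+\alpha^{3/2}\tau+1).$$

Since $\log(\tau_1/\tau_0)\le c\ell$,

$$|\Gamma_2|\le c(\ell^2\alpha+\ell\alpha^{3/2}+1). \tag{26}$$

*The term $\Gamma_3$:* Let $Z=Z^{\tau_0}$. By (25), $Z=S^{\tau_0}+(\Delta^{\tau_0}+\Pi_{\tau_0}Z)$. Moreover, $\|\Pi_{\tau_0}Z\|_2\le\sqrt{\tau_0}\,\|Z\|_-$. Part 1 of Lemma V.1 gives

$$\|Z\|_-\le c\ell+16\cdot2^{-10}\left(3\alpha+\|Z\|_-\right),$$

so $\|Z\|_-\le c\ell+\alpha/16$. Therefore

$$|\Gamma_3|\le\|Z\|_-\|q\|_-\le c\ell\alpha+\alpha^2/16. \tag{27}$$

*The term $\Gamma_1$:* Let $\widehat X=\mathbb E[X\mid X+g]$. Since $X\in\mathcal K$, (9) gives $\|X-\widehat X\|_-\le4$. By (19), $\|N_{\tau_1}w\|_+\le\|q\|_-\le\alpha$. Furthermore, $D_{\tau_1}w$ is $2$-sub-Gaussian, and its mutual information with $X+g$ is at most $I(X;X+g)\le L^2/2$. By (12), $|\langle\widehat X,D_{\tau_1}w\rangle|\le2L^2$. Hence

$$|\Gamma_1|\le4\alpha+2. \tag{28}$$

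Combining (20) with (26)–(28) and applying Young's inequality, we obtain

$$\inf F_N\le c(\ell^2\alpha+\ell\alpha^{3/2}+1)-\tfrac3{16}\alpha^2\le c\,\ell^4 .$$

This holds for every admissible $\mu$ and every generator $N$. Proposition IV.2 and (8) now prove Theorem II.1. ∎

## VII. EXAMPLES

### A. An Ellipsoid

The following example, in the spirit of [2], shows that tuning the usual estimates cannot replace the choice of penalty. Let $d\ge3$ be an integer, let $\sigma=1$, and let

$$A=\operatorname{diag}(1,d,\dots,d),\qquad\mathcal C=\{x:\|Ax\|\le d\},$$

with $d^4$ diagonal entries equal to $d$. Then $\Lambda=2d$. The estimate $(y_1,0,\dots,0)$ shows that $M_{\rm G}\le2$.

The CLS has the form $tA^{-1}y$ for a scalar $t$ that may depend on $y$. So does the Tikhonov estimate with penalty $\lambda\|Ax\|^2$, for any rule choosing $\lambda$. By [1, Theorem III.1], so does the RCC, for any noise bound under which it is defined.

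Take $x=(d,0,\dots,0)$ and put $H=d^{-2}\sum_{i>1}w_i^2$. For every $t$,

$$\|tA^{-1}y-x\|^2=(ty_1-d)^2+t^2H\ge\frac{d^2H}{y_1^2+H}.$$

In Gaussian noise, Chebyshev's inequality shows that $H\ge d^2/2$ and $|y_1|\le2d$ with probability at least $1-8/d^4-1/d^2\ge1/2$. All these estimates therefore have mean-squared error at least $d^2/18=\Lambda^2/72$. They lose a factor of order $\Lambda^2$. By Theorem II.1, such a polynomial loss is avoidable on every centrally symmetric compact convex set.

### B. Image Deblurring and the Heat Equation

The deblurring problem in [1] restricts the pixel values to a box, which is centrally symmetric. For every blur matrix, some convex penalty therefore attains the Gaussian minimax error within a factor $c\log^4(2+\Lambda)$.

The heat equation problem in [1] has a simplex as its parameter set and an extremely ill-conditioned matrix. Parts 2 and 3 of Proposition III.1 apply to it. The conditioning affects the benchmarks $M_{\rm S}$ and $r(\mathcal W)$, but not the factor by which regularized least squares can exceed them.

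## VIII. CONCLUSION

We proved that minimizing the data error, with a suitable convex penalty, controls the estimation error nearly optimally for every model matrix. Up to a factor $c\log^4(2+\Lambda)$, the resulting estimate is minimax in Gaussian noise over centrally symmetric compact convex sets. Up to the same factor, it is minimax in parameter-dependent sub-Gaussian noise over all compact convex sets.

Three questions remain. We do not know whether a logarithmic factor is necessary for Gaussian noise. For sets without symmetry, we have not compared the estimate with $M_{\rm G}$. Finally, the penalty is obtained by duality and compactness, and it would be useful to identify broad classes of sets for which it can be computed efficiently.
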